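# A Converse Theorem for Harmonic Robust Control under Complex Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toeplitz Block LMIs (TBLMIs) give sufficient conditions for the robustness of periodic systems. We show that these conditions are also necessary, once the size of the uncertainty is divided by a factor linear in the state dimension. The plant has $n$ states, bounded periodic coefficients and no direct feedthrough. The uncertainty is memoryless and varies arbitrarily in time. Its values lie in any compact convex set of matrices that is invariant under multiplication by unimodular complex numbers. If the plant is robustly stable with worst-case $L^2$ gain below $\gamma$ at uncertainty radius $64nr$, then the scaled harmonic $H_\infty$ TBLMI is feasible at radius $r$ with the same $\gamma$. The factor does not depend on the period, the harmonic content, the stiffness or the number of uncertain parameters. Convex TBLMI synthesis is therefore optimal among periodic static state feedback gains, up to this factor. The order $n$ is sharp up to a logarithm, already for one repeated complex parameter. For real uncertainty no such theorem holds, even with two states.

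## I. Introduction

Harmonic modeling replaces a periodic system by a time-invariant system on a sequence space [2]. On this basis, Vernerey, Riedinger and Daafouz [1] formulate $H_2$ and $H_\infty$ control of periodic plants in terms of TBLMIs. Their approach has since been implemented in software [3] and extended to variable frequencies [4]. It rests on the expectation that the robust control theory of linear time-invariant (LTI) systems carries over to the harmonic domain.

The sufficiency half of that theory does carry over: a feasible TBLMI proves robustness. For LTI plants there is also a necessity half. With one full complex block, the stability radius is the inverse of the $H_\infty$ norm, and a quadratic Lyapunov function certifies every smaller radius [5], [6]. This is why the $H_\infty$ norm measures robustness. The proof builds a destabilizing matrix from singular vectors of the frequency response. In the harmonic domain, that construction gives a rank-one operator. Such an operator is not Toeplitz, so it does not describe a perturbation of the coefficients of the plant. We therefore ask what an infeasible TBLMI says about the plant.

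Earlier work answers neighboring questions. Hinrichsen, Ilchmann and Pritchard [7] observed that the LTI formula fails for time-varying plants, and proposed to improve it by scalar time-varying rescalings. With several blocks, quadratic stability is conservative even for LTI plants [8]. Constant scalings are exact for LTI plants when the uncertainty has unlimited memory [9], [10], whereas for constant uncertainty the gap between $\mu$ and its upper bound is unbounded [11]. Matrix cube theorems [12], [13] compare a tractable LMI with quadratic stability, but not with stability itself. In discrete time, a quadratic norm estimates the growth per step within $\sqrt n$ [14]. That estimate rescales the whole dynamics and does not control the admissible uncertainty around a lightly damped plant. We know of no published bound for periodic plants that depends on the state dimension alone.

This paper gives such a bound, for plants without feedthrough and memoryless time-varying uncertainty in a compact convex circled set.

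- Robust performance $\gamma$ at radius $64nr$ implies that the TBLMI certifies the same $\gamma$ at radius $r$ (Theorem 8).
- The same guarantee holds for the convex synthesis of periodic static state feedback (Theorem 9).
- Every periodic quadratic Lyapunov function can lose a factor of order $n/\log n$. With complex plant data, a single nonrepeated scalar block can cause a loss of order $\sqrt n$. With real uncertainty, the loss is unbounded for $n=2$ (Theorem 10).

The proof starts from duality: an infeasible TBLMI produces a bad trajectory of $n$ coupled copies of the plant. The main step is a dilation theorem (Theorem 7). Up to an arbitrarily small error, this trajectory is an orthogonal projection of a random trajectory of one copy, whose uncertainty is $64n$ times larger. The factor is independent of the time horizon. This is a dynamic counterpart of the commuting dilations in [13].

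Section II sets up the problem and Section III contains the duality argument. Section IV factors the coupled trajectory causally, and Section V proves the converse theorem. Section VI gives the lower bounds.

**Notations:** $M'$ is the transpose of $M$, $M^*$ its conjugate transpose, and $\mathsf j$ the imaginary unit. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\varrho$ for the spectral radius, and $\|f\|_\tau^2:=\int_0^\tau|f|^2$. The vectors $e_a$ form the canonical basis. Outside Section VI, bold letters denote matrices with $n$ columns.

## II. Preliminaries

### A. Uncertain periodic plants

Consider
$$
\dot x=Ax+B_pp+B_ww,\qquad q=C_qx,\qquad z=C_zx,\qquad p=\Delta(t)q. \tag{1}
$$
Here $x\in\mathbb C^n$, and the five coefficient matrices are $T$-periodic and belong to $L^\infty$. The transition matrix of $A$ is denoted by $\Phi$.

Let $\mathbb U$ be a nonempty compact convex set of matrices. Except in Theorem 10(c), it is *circled*: $\zeta\mathbb U\subset\mathbb U$ for all complex $|\zeta|\le1$. The unit ball of any norm on any complex subspace of matrices is an example.

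**Definition 1.** The plant is *robustly stable at radius $r$* if (1) with $w=0$ is exponentially stable, uniformly over initial times and measurable functions $\Delta$ with values in $r\mathbb U$. It has *robust performance $(r,\gamma)$* if, in addition, the supremum over these $\Delta$ of the $L^2$ gain from $w$ to $z$ is less than $\gamma$.

The function $\Delta$ need not be periodic. Robust performance provides constants $\gamma_0<\gamma$ and $c$ such that, for all $\tau$ and all admissible $\Delta$,
$$
\|z\|_\tau\le\gamma_0\|w\|_\tau+c|x(0)|,\qquad \|x\|_\tau\le c\|w\|_\tau+c|x(0)|. \tag{2}
$$
Robust stability is the special case $B_w=0$, $C_z=0$.

### B. The robust TBLMI

Let $\mathbb M$ be one of the following closed convex cones of scalings.

- **(M1)** For any $\mathbb U$, take all Hermitian pairs $(Q,R)$ with $R\ge0$ and $\Delta^*R\Delta\le Q$ for every $\Delta\in\mathbb U$.
- **(M2)** Suppose $\mathbb U$ consists of the contractions $\operatorname{diag}(\delta_1I,\dots,\delta_sI,\Delta_1,\dots,\Delta_f)$, with complex scalars $\delta_i$ and full square complex blocks $\Delta_i$. Take the usual scalings $Q=R=\operatorname{diag}(\Lambda_1,\dots,\Lambda_s,\lambda_1I,\dots,\lambda_fI)\ge0$.

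Both cones contain $(c_0I,I)$ for some $c_0>0$.

Calligraphic letters denote Toeplitz Block transforms, as in $\mathcal A=\mathcal T(A)$, and $\mathcal N=I\otimes\operatorname{diag}(2\pi\mathsf jk/T,\ k\in\mathbb Z)$. The scaled harmonic $H_\infty$ inequality is
$$
\mathcal P>0,\qquad
\begin{bmatrix}
(\mathcal A-\mathcal N)^*\mathcal P+\mathcal P(\mathcal A-\mathcal N)+r^2\mathcal C_q^*\mathcal Q\mathcal C_q+\mathcal C_z^*\mathcal C_z&\mathcal P\mathcal B_p&\mathcal P\mathcal B_w\\
\star&-\mathcal R&0\\
\star&0&-\gamma^2\mathcal I
\end{bmatrix}<0. \tag{3}
$$
The unknown symbols are $T$-periodic. The matrix $P$ is Hermitian and Lipschitz, and $(Q,R)\in L^\infty$ takes values in $\mathbb M$. Strict operator inequalities are understood with a positive margin.

By the correspondence with periodic differential LMIs [1, Section IV], (3) means that there is $\alpha>0$ such that $P\ge\alpha I$ and
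$$
\begin{aligned}
x^*\dot Px&+2\operatorname{Re}x^*P(Ax+B_pp+B_ww)+r^2q^*Qq-p^*Rp\\
&+|z|^2-\gamma^2|w|^2\le-\alpha(|x|^2+|p|^2+|w|^2)
\end{aligned} \tag{4}
$$
for almost all $t$ and all $(x,p,w)$. When $p\in r\mathbb Uq$, we have $p^*Rp\le r^2q^*Qq$. Hence (3) implies robust performance $(r,\gamma)$. It also implies the following property.

**Definition 2.** The plant is *quadratically stable at radius $r$* if there are $\alpha>0$ and a $T$-periodic absolutely continuous $P\ge\alpha I$ such that
$$
\dot P+(A+B_p\Delta C_q)^*P+P(A+B_p\Delta C_q)\le-\alpha I\quad\text{a.e., for all }\Delta\in r\mathbb U.
$$

## III. TBLMIs vs Coupled Trajectories

### A. Couplings

**Definition 3.** A *coupling* is a matrix-valued map $\mathsf D(h,g)$ on $\mathbb C^n\times\mathbb C^n$, conjugate-linear in $h$ and linear in $g$, such that
$$
\mathsf D(h,g)\in|h|\,|g|\,\mathbb U .
$$
It defines a linear map $\mathbf q\mapsto\mathsf D[\mathbf q]$ on matrices with $n$ columns by
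$$
\mathsf D[qh^*]\,g=\mathsf D(h,g)\,q. \tag{5}
$$

**Theorem 1.** If $\operatorname{tr}\mathbf p^*R\mathbf p\le\operatorname{tr}\mathbf q^*Q\mathbf q$ for all $(Q,R)\in\mathbb M$, then $\mathbf p=\mathsf D[\mathbf q]$ for some coupling $\mathsf D$.

*Proof.* We use the fact that $M_1M_1^*\le M_2M_2^*$ if and only if $M_1=M_2V$ with $\|V\|\le1$.

For (M1), consider the convex cone of pairs
$$
(Z,W)=\Big(\sum_iq_iq_i^*,\ \sum_i\Delta_iq_iq_i^*\Delta_i^*-W_0\Big),\qquad \Delta_i\in\mathbb U,\quad W_0\ge0 .
$$
It is closed, by Carathéodory's theorem and compactness of $\mathbb U$. The functional $\operatorname{tr}QZ-\operatorname{tr}RW$ is nonnegative on it exactly when $(Q,R)\in\mathbb M$. By the bipolar theorem, the cone contains $(\mathbf q\mathbf q^*,\mathbf p\mathbf p^*)$.

Thus $q_i=\mathbf qa_i$ and $\mathbf p=\sum_i\Delta_iq_ib_i^*$, with $\sum a_ia_i^*\le I$ and $\sum b_ib_i^*\le I$. Take
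$$
\mathsf D(h,g)=\sum_i(h^*a_i)(b_i^*g)\Delta_i.
$$
The moduli of the coefficients sum to at most $|h||g|$, so $\mathsf D$ is a coupling.

For (M2), argue block by block. On a repeated scalar block, $\mathbf p_i\mathbf p_i^*\le\mathbf q_i\mathbf q_i^*$. Write $\mathbf p_i=\mathbf q_iV$ with $\|V\|\le1$, and take $\mathsf D_i(h,g)=(h^*Vg)I$. On a full block, $|\mathbf p_i|\le|\mathbf q_i|$. Take $\mathsf D_i(h,g)=\mathbf p_igh^*\mathbf q_i^*/|\mathbf q_i|^2$, or zero if $\mathbf q_i=0$. ∎

### B. A theorem of alternatives

The next result is a periodic form of the standard duality between LMIs and covariance trajectories [21], [22].

**Theorem 2.** Suppose $A$ is exponentially stable and (3) is infeasible. Then there are measurable couplings $\mathsf D_t$, an input $\mathbf w\in L^2_{loc}$ and a solution of
$$
\dot{\mathbf x}=A\mathbf x+rB_p\mathsf D_t[C_q\mathbf x]+B_w\mathbf w \tag{6}
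$$
such that $\|C_z\mathbf x\|_{kT}\ge\gamma\|\mathbf w\|_{kT}$ for all integers $k\ge1$, and $\|\mathbf x\|_{kT}\to\infty$.

*Proof.* Put $v=(p,w)$ and $B_v=[B_p\ B_w]$. Consider the triples $(X,Y,W)$ of $T$-periodic functions, integrable over a period and with $X$ absolutely continuous, that satisfy
$$
\begin{bmatrix}X&Y^*\\Y&W\end{bmatrix}\ge0,\qquad
\dot X=AX+XA^*+B_vY+Y^*B_v^*,\qquad \int_0^T\operatorname{tr}W=1. \tag{7}
$$
Let $W_p$ and $W_w$ be the diagonal blocks of $W$. Let $\mathbb K$ be the cone of Hermitian pairs $(Z_1,Z_2)$ with $\operatorname{tr}QZ_1\ge\operatorname{tr}RZ_2$ for all $(Q,R)\in\mathbb M$. The points
$$
\Big((r^2C_qXC_q^*,W_p)-\kappa,\ \ \int_0^T(\operatorname{tr}C_zXC_z^*-\gamma^2\operatorname{tr}W_w)-s\Big), \tag{8}
$$
where $\kappa\in L^1([0,T],\mathbb K)$ and $s\ge0$, form a convex subset of $L^1\times\mathbb R$.

*Step 1: the closure of this set contains zero.* Suppose not. The Hahn–Banach theorem gives $(Q,R)\in L^\infty$ and $\lambda\in\mathbb R$ such that the functional
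$$
(Z_1,Z_2,\sigma)\mapsto\int_0^T(\operatorname{tr}QZ_1-\operatorname{tr}RZ_2)+\lambda\sigma
$$
is at most $-1$ on the set. Since $\kappa$ and $s$ range over cones, $(Q,R)\in\mathbb M$ a.e. and $\lambda\ge0$.

Let $v\in L^2(\mathbb R^+)$ have norm one, and let $\dot x=Ax+B_vv$ with $x(0)=0$. Summing $\binom xv\binom xv^*$ over successive periods gives a triple satisfying (7). By homogeneity, for every $v\in L^2$,
$$
\int_0^\infty\big(r^2q^*Qq-p^*Rp+\lambda|z|^2-\lambda\gamma^2|w|^2\big)\le-\int_0^\infty|v|^2 .
$$
Increase $\lambda$ slightly, add a small multiple of $(c_0I,I)$ to $(Q,R)$, and divide by $\lambda$. For small $\alpha>0$, set
$$
\Xi=r^2C_q^*QC_q+C_z^*C_z+\alpha I,\qquad \Omega=\operatorname{diag}(R,\gamma^2I)-\alpha I .
$$
Both matrices are uniformly positive definite. Since $A$ is stable, we still have $\int(x^*\Xi x-v^*\Omega v)\le-\alpha'\int|v|^2$ for some $\alpha'>0$.

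The usual bounded real argument now applies. The supremum of $\int_t^\tau(x^*\Xi x-v^*\Omega v)$ over $v$ is at most $c|x(t)|^2$, uniformly in $t$ and $\tau$, and it increases with $\tau$. Its matrix solves
$$
\dot P+A^*P+PA+\Xi+PB_v\Omega^{-1}B_v^*P=0,\qquad P(\tau)=0 .
$$
As $\tau\to\infty$, we obtain a periodic, Lipschitz, uniformly positive solution. Completing the square gives (4), contrary to infeasibility.

*Step 2: passage to the limit.* Take triples $(X_i,Y_i,W_i)$ along which (8) tends to zero. Let $P_0$ be the periodic solution of $\dot P_0+A^*P_0+P_0A=-I$. Integrating $\frac d{dt}\operatorname{tr}P_0X_i$ over a period and using $|Y_i|^2\le\operatorname{tr}X_i\operatorname{tr}W_i$ bounds $X_i$ in $L^1$.

By (7), $\dot X_i$ is then bounded in $L^1$. Hence $X_i$ is bounded in $L^\infty$, and $Y_i$ and $\dot X_i$ are bounded in $L^2$. Along a subsequence, $X_i\to X$ uniformly and $Y_i\to Y$ weakly in $L^2$. The limits satisfy the differential equation in (7).

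For each fixed $(Q,R)\in\mathbb M$,
$$
\begin{gathered}
\operatorname{tr}RW_{p,i}\le r^2\operatorname{tr}QC_qXC_q^*+o_{L^1}(1),\\
\gamma^2\int_0^T\operatorname{tr}W_{w,i}\le\int_0^T\operatorname{tr}C_zXC_z^*+o(1).
\end{gathered} \tag{9}
$$
Taking $(Q,R)=(c_0I,I)$ and using $\int\operatorname{tr}W_i=1$ shows that $X\not\equiv0$.

*Step 3: the trajectory.* The matrix $\tilde X=X+\Phi(t,0)\Phi(t,0)^*$ is positive definite and solves the same differential equation as $X$. Define
$$
\binom{\mathbf p}{\mathbf w}=Y\tilde X^{-1}\mathbf x,\qquad \dot{\mathbf x}=A\mathbf x+B_p\mathbf p+B_w\mathbf w,\qquad \mathbf x(0)=\tilde X(0)^{1/2}.
$$
Uniqueness for linear differential equations gives $\mathbf x\mathbf x^*=\tilde X\ge X$. In particular, $\|\mathbf x\|_{kT}\to\infty$.

On any bounded interval, $X_i\le\tilde X$ for large $i$, and so $W_i\ge Y_i\tilde X^{-1}Y_i^*$. Insert this in (9) and use weak lower semicontinuity of nonnegative quadratic functionals. The second inequality gives $\gamma\|\mathbf w\|_{kT}\le\|C_z\mathbf x\|_{kT}$. The first, integrated over arbitrary bounded measurable sets, gives
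$$
\operatorname{tr}\mathbf p^*R\mathbf p\le r^2\operatorname{tr}(C_q\mathbf x)^*Q(C_q\mathbf x)\quad\text{a.e.}
$$
By separability, one null set serves for all $(Q,R)\in\mathbb M$. Theorem 1 then yields $\mathbf p=r\mathsf D_t[C_q\mathbf x]$. Couplings form a compact set, so Filippov's selection lemma allows $\mathsf D_t$ to be chosen measurable. ∎

## IV. Causal Factorization

We next write a cumulative sum of matrices in terms of vectors that are built completely before they are used. The bounds must not depend on the number of terms. Throughout this section,
$$
\mathbf u_1,\dots,\mathbf u_N\in\mathbb C^{n\times n},\qquad \mathbf y_k=\sum_{s\le k}\mathbf u_s .
$$

### A. A trace Hardy inequality

The following is a trace variant of the matrix-weighted Hardy inequality of [15], proved by the same type of storage function argument.

**Theorem 3.** Let $\lambda_s>0$ and $Z_k\in\mathbb C^{n\times n}$. Put $S_j=\sum_{s\le j}\lambda_s^{-1}\mathbf u_s\mathbf u_s^*$ and $O_j=\sum_{k\ge j}Z_k^*Z_k$. If $\varrho(S_jO_j)\le1$ for all $j$, then
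$$
\sum_k|\operatorname{tr}Z_k\mathbf y_k|^2\le4n^2\sum_s\lambda_s .
$$

*Proof.* Define step functions on $[0,2N]$ by
$$
(B,\mu,C)=\begin{cases}(\lambda_j^{-1/2}\mathbf u_j,\ \lambda_j^{1/2},\ 0)&\text{on }[2j-2,2j-1),\\(0,\ 0,\ Z_j)&\text{on }[2j-1,2j).\end{cases}
$$
Let $\mathbf y(t)=\int_0^t\mu B$. We must prove $\int|\operatorname{tr}C\mathbf y|^2\le4n^2\int\mu^2$.

For $\eta>0$, set
$$
S=\eta(1+t)I+\int_0^tBB^*,\qquad O=\eta I+\int_t^{2N}C^*C.
$$
Then $\varrho(SO)\le\sigma_\eta^2$ on $[0,2N]$, where $\sigma_\eta\to1$ as $\eta\to0$.

Let $\Pi>0$ solve $\Pi S\Pi=O$. Since $(S\Pi)^2=SO$, the eigenvalues of $S\Pi$ lie in $(0,\sigma_\eta]$. With $E=-\dot\Pi$, differentiation gives the Lyapunov equation
$$
ES\Pi+\Pi SE=C^*C+\Pi BB^*\Pi+\eta\Pi^2 .
$$
Hence $E>0$. Multiply by $E^{-1}$ and take traces. With $a=|CE^{-1/2}|$ and $b=|E^{-1/2}\Pi B|$, we obtain
$$
a^2+b^2\le2\operatorname{tr}S\Pi\le\nu:=2n\sigma_\eta .
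$$
Put $e=|E^{1/2}\mathbf y|$, so that $|\operatorname{tr}C\mathbf y|\le ae$. Then
$$
\frac d{dt}\operatorname{tr}\mathbf y^*\Pi\mathbf y\le-e^2+2\mu be\le-\Big(1-\frac{b^2}\nu\Big)e^2+\nu\mu^2\le-\frac{|\operatorname{tr}C\mathbf y|^2}{\nu}+\nu\mu^2 .
$$
Integrate, use $\mathbf y(0)=0$, and let $\eta\to0$. ∎

### B. The factorization

**Theorem 4.** There are finitely many indices $m$, positions $k(m)\in\{1,\dots,N\}$ and vectors $g_{m,s},h_{m,k}\in\mathbb C^n$ with the following properties.

1. $g_{m,s}=0$ for $s>k(m)$, and $h_{m,k}=0$ for $k<k(m)$.
2. $\sum_m|g_{m,s}|^2\le2n$ and $\sum_m|h_{m,k}|^2\le2n$ for all $s$ and $k$.
3. With $\xi_m=\sum_s\mathbf u_sg_{m,s}$, we have $\mathbf y_k=\sum_m\xi_mh_{m,k}^*$ for all $k$.

*Proof.* Let $U_j=[\mathbf u_1\ \cdots\ \mathbf u_j]$. Let $\mathbb G$ be the compact convex set of families $\Gamma=(\Gamma_1,\dots,\Gamma_N)$, where $\Gamma_j\ge0$ has $j\times j$ blocks of size $n$ and
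$$
\sum_{j\ge s}\operatorname{tr}(\Gamma_j)_{ss}\le1\quad\text{for every }s .
$$
For $\eta>0$, put
$$
V_k=\sum_{j\le k}U_j\Gamma_jU_j^*,\qquad f_k(\Gamma)=\operatorname{tr}\mathbf y_k^*(V_k+\eta I)^{-1}\mathbf y_k .
$$
Each $f_k$ is smooth and convex. We claim that $\min_{\mathbb G}\max_kf_k\le4n^2$. By the minimax theorem, it suffices to bound $F=\min_{\mathbb G}\sum_k\pi_kf_k$ for each probability vector $\pi$.

At a minimizer $\Gamma$, set $Z_k=\sqrt{\pi_k}\,\mathbf y_k^*(V_k+\eta I)^{-1}$ and $O_j=\sum_{k\ge j}Z_k^*Z_k$. By first-order optimality, $\Gamma$ maximizes the linear function $\tilde\Gamma\mapsto\sum_j\operatorname{tr}U_j^*O_jU_j\tilde\Gamma_j$ over $\mathbb G$. This semidefinite program is strictly feasible. Duality therefore gives numbers $\lambda_s\ge0$ with
$$
U_j^*O_jU_j\le\operatorname{diag}(\lambda_1I,\dots,\lambda_jI),\qquad \sum_s\lambda_s=\sum_k\operatorname{tr}Z_kV_kZ_k^*\le F .
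$$
After an arbitrarily small increase of the $\lambda_s$, the first inequality is the hypothesis of Theorem 3. Hence
$$
F=\sum_k\sqrt{\pi_k}\operatorname{tr}Z_k\mathbf y_k\le\Big(\sum_k|\operatorname{tr}Z_k\mathbf y_k|^2\Big)^{1/2}\le2n\sqrt F,
$$
which proves the claim.

By the Cauchy–Schwarz inequality and compactness as $\eta\to0$, some $\Gamma\in\mathbb G$ satisfies
$$
|\operatorname{tr}Z\mathbf y_k|^2\le4n^2\operatorname{tr}ZV_kZ^*\quad\text{for all }Z\text{ and }k. \tag{10}
$$
Write each $\Gamma_j$ as a sum of matrices $\hat g_m\hat g_m^*$. For these indices set $k(m)=j$, and let $g_{m,1},\dots,g_{m,j}$ be the blocks of $\hat g_m$. Then $\sum_m|g_{m,s}|^2\le1$ and $V_k=\sum_{k(m)\le k}\xi_m\xi_m^*$.

By (10), the map $(Z\xi_m)_{k(m)\le k}\mapsto\operatorname{tr}Z\mathbf y_k$ is a well-defined linear functional of norm at most $2n$. It therefore equals $\sum_mh_{m,k}^*Z\xi_m$, with $\sum_m|h_{m,k}|^2\le4n^2$. This gives assertions 1 and 3. Multiplying $g$ by $\sqrt{2n}$ and dividing $h$ by $\sqrt{2n}$ gives assertion 2. ∎

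## V. The Converse Theorem

Theorem 4 turns (6) into a network of copies of the plant, each of which first receives and then transmits. We shall carry the whole network in a single copy, by attaching an independent phase to each node.

Let $\epsilon=(\epsilon_1,\dots,\epsilon_M)$ be uniformly distributed on the torus $|\epsilon_m|=1$, with expectation $\mathbb E$. Call $\nu\in\mathbb Z^M$ *positive* if its last nonzero entry is positive. We use two properties of this order:

- A sum of nonnegative vectors is nonnegative, and it vanishes only if all its terms do.
- Setting the first few entries of a nonnegative vector to zero leaves it nonnegative.

Let $\mathbb F$ be the set of absolutely convergent series $1+\sum_{\nu>0}a_\nu\epsilon^\nu$. It is closed under products.

### A. Bounded modulation

The next theorem is a form of Paley's interpolation theorem [16], [17]. Damping by outer functions appears in [18], and related bounded representations are used for Grothendieck inequalities in [19].

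**Theorem 5.** Let $\zeta_1,\dots,\zeta_K$ be distinct coordinates of $\epsilon$, listed in any order and possibly conjugated. For any $c_1,\dots,c_K\in\mathbb C^n$, there are $F_k\in\mathbb F$, depending only on $\zeta_1,\dots,\zeta_{k-1}$, such that everywhere on the torus
$$
\Big|\sum_kc_k\zeta_kF_k\Big|\le4\Big(\sum_k|c_k|^2\Big)^{1/2}.
$$

*Proof.* Normalize $\sum|c_k|^2=1/16$. Suppose that $f=\sum_{i<k}c_i\zeta_iF_i$ has been constructed and satisfies
$$
u:=1-|f|^2>0,\qquad a:=-\mathbb E\log u\le4s,\qquad\text{where }s:=\sum_{i<k}|c_i|^2 .
$$
This holds for $k=1$. By the Wiener–Lévy theorem, $\log u$ has an absolutely convergent Fourier series $\sum b_\nu\epsilon^\nu$. Define
$$
F_k=\exp\Big(2\sum_{\nu>0}b_\nu\epsilon^\nu\Big)\in\mathbb F .
$$
Then $|F_k|=e^au$. The number $\beta=e^a|c_k|$ satisfies $\beta^2\le e^{8s}(\frac1{16}-s)\le\frac1{16}$.

The function $\theta=F_kf^*c_k/u$ is independent of $\zeta_k$, and $|\theta|^2\le\beta^2(1-u)$. In particular $|1-\zeta_k\theta|\ge3/4$. Therefore
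$$
1-|f+c_k\zeta_kF_k|^2=u\big(|1-\zeta_k\theta|^2-|\theta|^2-\beta^2u\big)\ge u\,|1-\zeta_k\theta|^2\Big(1-\frac{16}9\beta^2\Big)>0 .
$$
The mean of $\log|1-\zeta_k\theta|$ is zero. So the new value of $a$ is at most
$$
a+2\beta^2\le4s+2e^{1/2}|c_k|^2\le4(s+|c_k|^2).
$$
The induction continues, and the final sum has norm less than one. ∎

### B. Realizing a network in one plant

Complex noise with one-sided correlations is also used to simulate open quantum systems [20]. Here the noise must be bounded. The order on $\mathbb Z^M$ ensures that the terms added by Theorem 5 have no effect on the coefficients we read.

**Theorem 6.** Let $J$ be a nondecreasing integer-valued function on $[0,\tau]$. Let $g_m,h_m$, $1\le m\le M$, be $\mathbb C^n$-valued step functions such that
$$
\begin{gathered}
g_m(t)=0\ \text{ for }m\le J(t),\qquad h_m(t)=0\ \text{ for }m>J(t),\\
\sum_m|g_m(t)|^2\le\kappa,\qquad \sum_m|h_m(t)|^2\le\kappa .
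\end{gathered}
$$
For measurable couplings $\mathsf D_t$, consider a solution of
$$
\dot x_m=Ax_m+rB_p\sum_l\mathsf D_t(h_l,g_m)C_qx_l+B_ww_m. \tag{11}
$$
There is a measurable $\Delta(t,\epsilon)\in16\kappa r\,\mathbb U$ for which the solution of (1) with $x(0)=\sum\epsilon_mx_m(0)$ and $w=\sum\epsilon_mw_m$ satisfies
$$
\mathbb E[x(t)\bar\epsilon_m]=x_m(t)\quad\text{for all }m\text{ and }t\in[0,\tau].
$$

*Proof.* Consider an interval on which $J$, $g$ and $h$ are constant. Apply Theorem 5 to the vectors $g_m$ with the list $\epsilon_{J+1},\dots,\epsilon_M$. Apply it again to the vectors $\bar h_l$ with the list $\bar\epsilon_J,\dots,\bar\epsilon_1$. We obtain
$$
G=\sum_{m>J}g_m\epsilon_mF_m,\qquad \bar H=\sum_{l\le J}\bar h_l\bar\epsilon_lF_l,\qquad |G|,|H|\le4\sqrt\kappa .
$$
Set
$$
\Delta=r\mathsf D_t(H,G)=r\sum_{l\le J<m}\mathsf D_t(h_l,g_m)\,\epsilon_m\bar\epsilon_l\,F_lF_m .
$$
This matrix belongs to $16\kappa r\mathbb U$. The factor $F_lF_m$ lies in $\mathbb F$ and involves only coordinates strictly between $l$ and $m$.

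Expand the transition matrix of $A+B_p\Delta C_q$ in the uniformly convergent series
$$
\sum_{k\ge0}\ \int_{s<t_1<\dots<t_k<t}\Phi(t,t_k)(B_p\Delta C_q)(t_k)\cdots\Phi(t_2,t_1)(B_p\Delta C_q)(t_1)\Phi(t_1,s).
$$
Multiply by $\epsilon_{m_0}$ and extract the coefficient of $\epsilon_m$. A contributing term corresponds to an identity in $\mathbb Z^M$,
$$
e_{m_0}+\sum_{i=1}^k(e_{m_i}-e_{l_i}+\nu_i)=e_m, \tag{12}
$$
where $l_i\le J(t_i)<m_i$, and $\nu_i\ge0$ is supported strictly between $l_i$ and $m_i$. We claim that (12) forces
$$
m_k=m,\qquad l_i=m_{i-1},\qquad \nu_i=0\qquad(1\le i\le k). \tag{13}
$$

This is clear for $k=0$, so let $k\ge1$. At the index $\max(m_0,\dots,m_k)$, the left side of (12) counts how often this maximum is attained. At all later indices it vanishes. Thus the maximum is $m$ and is attained once.

Cancel that term against the right side, and set all entries of index at most $J(t_k)$ to zero. Every $-e_{l_i}$ disappears, because $J$ is nondecreasing. The remaining terms are nonnegative and sum to zero, so they all vanish. Since $m_k>J(t_k)$, the cancelled term must have been $e_{m_k}$.

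We are left with
$$
e_{m_0}+\sum_{i<k}(e_{m_i}-e_{l_i}+\nu_i)+\nu_k=e_{l_k}.
$$
Each parenthesis is positive. Setting the entries of index at most $l_k$ to zero gives $\nu_k=0$. Induction on $k$ proves (13).

Consequently only the constant terms of the factors $F_lF_m$ contribute, and their indices form a chain from $m_0$ to $m$. The resulting sum is exactly the series for the $(m,m_0)$ block of the transition matrix of (11). Variation of constants completes the proof. ∎

### C. Dilation of coupled trajectories

**Theorem 7.** Let $\mathbf x$ solve (6) on $[0,\tau]$ with $\mathbf w\in L^2$, and let $\eta>0$. There are a random vector $\phi\in\mathbb C^n$ with $\mathbb E\phi\phi^*=I$ and a random measurable uncertainty $\Delta(t)\in64nr\,\mathbb U$ with the following property. The solution of (1) with $x(0)=\mathbf x(0)\phi$ and $w=\mathbf w\phi$ satisfies
$$
\big|\mathbb E[x(t)\phi^*]-\mathbf x(t)\big|\le\eta\quad\text{on }[0,\tau].
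$$

*Proof.* Let $\mathbf x^0$ solve $\dot{\mathbf x}^0=A\mathbf x^0+B_w\mathbf w$ with $\mathbf x^0(0)=\mathbf x(0)$. On the grid $t_k=k\tau/N$, define $\mathbf y$ by $\mathbf y(0)=0$ and
$$
\dot{\mathbf y}=A\mathbf y+B_p\mathbf p,\qquad
\mathbf p=r\mathsf D_t\big[C_q\big(\mathbf x^0(t)+\Phi(t,t_k)\mathbf y(t_k)\big)\big]\quad\text{on }[t_k,t_{k+1}). \tag{14}
$$
By Gronwall's inequality, $\mathbf x^0+\mathbf y\to\mathbf x$ uniformly as $N\to\infty$. Fix $N$ so that the error is at most $\eta$.

Apply Theorem 4 to $\mathbf u_s=\int_{t_{s-1}}^{t_s}\Phi(0,t)B_p\mathbf p\,dt$. Form a network from three groups of nodes, numbered in the following order.

1. Nodes $a=1,\dots,n$, with
$$
g_a=0,\qquad h_a=\sqrt2e_a,\qquad x_a=\mathbf x^0e_a/\sqrt2,\qquad w_a=\mathbf we_a/\sqrt2 .
$$
2. The indices $m$ of Theorem 4, sorted by $k(m)$. On $[t_k,t_{k+1})$ set $g_m=g_{m,k+1}$ and $h_m=h_{m,k}$, with $h_{m,0}=0$. Put $w_m=0$ and
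$$
x_m(t)=\int_0^t\Phi(t,s)B_p(s)\mathbf p(s)g_m(s)\,ds .
$$
3. Nodes $\hat a$, for $a=1,\dots,n$, with
$$
g_{\hat a}=\sqrt2e_a,\qquad h_{\hat a}=0,\qquad x_{\hat a}=x_a+\sqrt2\,\mathbf ye_a,\qquad w_{\hat a}=w_a .
$$

On $[t_k,t_{k+1})$, let $J=n+\#\{m:k(m)\le k\}$. The conditions on $g$ and $h$ in Theorem 6 then hold with $\kappa=4n$.

Every node satisfies $\dot x_m=Ax_m+B_p\mathbf pg_m+B_ww_m$. On $[t_k,t_{k+1})$, a node of the second group with $k(m)\le k$ has $x_m(t)=\Phi(t,0)\xi_m$. Summing over all nodes and using Theorem 4 gives
$$
\sum_lx_l(t)h_l(t)^*=\mathbf x^0(t)+\Phi(t,t_k)\mathbf y(t_k).
$$
By (5) and (14), the nodes therefore solve (11).

Take $\Delta$ from Theorem 6, and let $\phi_a=(\epsilon_a+\epsilon_{\hat a})/\sqrt2$. The initial state and input in that theorem are $\mathbf x(0)\phi$ and $\mathbf w\phi$. Finally,
$$
\mathbb E[x\bar\phi_a]=(x_a+x_{\hat a})/\sqrt2=(\mathbf x^0+\mathbf y)e_a. \qquad∎
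$$

### D. Robust analysis

We can now prove the main result.

**Theorem 8.** Let $\mathbb U$ be compact, convex and circled, and let $\mathbb M$ be as in (M1) or (M2). If the plant (1) has robust performance $(64nr,\gamma)$, then the TBLMI (3) is feasible at $(r,\gamma)$.

*Proof.* The matrix $A$ is exponentially stable, since $0\in\mathbb U$. Suppose (3) is infeasible, and take $(\mathbf x,\mathbf w)$ from Theorem 2.

Every realization of the random trajectory in Theorem 7 satisfies (2). Since the components of $\phi$ are orthonormal,
$$
\mathbb E|x(0)|^2=|\mathbf x(0)|^2,\qquad \mathbb E\|w\|_\tau^2=\|\mathbf w\|_\tau^2.
$$
Bessel's inequality gives $|\mathbb E[f\phi^*]|^2\le\mathbb E|f|^2$ for $f=x(t)$ and for $f=z(t)$. Take root mean squares in (2) and let $\eta\to0$. For every $\tau$,
$$
\|C_z\mathbf x\|_\tau\le\gamma_0\|\mathbf w\|_\tau+c|\mathbf x(0)|,\qquad \|\mathbf x\|_\tau\le c\|\mathbf w\|_\tau+c|\mathbf x(0)| .
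$$
The first inequality and Theorem 2 give $(\gamma-\gamma_0)\|\mathbf w\|_{kT}\le c|\mathbf x(0)|$. The second then bounds $\|\mathbf x\|_{kT}$ uniformly in $k$. This contradicts Theorem 2. ∎

For a fixed $\gamma$ above the nominal gain of a stable plant, let $r_{\rm true}$ be the supremum of the radii with robust performance. Let $r_{\rm TB}$ be the supremum of the radii at which (3) is feasible. Then
$$
r_{\rm TB}\le r_{\rm true}\le64\,n\,r_{\rm TB}.
$$

**Remark 1.** If the coefficients are constant, averaging (4) over a period gives constant $P$, $Q$ and $R$. Theorem 8 thus includes the ordinary scaled LMIs for LTI plants.

### E. State feedback synthesis

Add a control input to (1):
$$
\dot x=Ax+Bu+B_pp+B_ww,\qquad q=C_qx+D_{qu}u,\qquad z=C_zx+D_{zu}u,
$$
with $T$-periodic $L^\infty$ coefficients. Put $\mathcal L=(\mathcal A-\mathcal N)\mathcal S+\mathcal B\mathcal Y$ and consider
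$$
\mathcal S>0,\quad\tilde{\mathcal R}>0,\quad
\begin{bmatrix}
\mathcal L+\mathcal L^*+\mathcal B_p\tilde{\mathcal R}\mathcal B_p^*+\gamma^{-2}\mathcal B_w\mathcal B_w^*&\star&\star\\
r(\mathcal C_q\mathcal S+\mathcal D_{qu}\mathcal Y)&-\tilde{\mathcal Q}&0\\
\mathcal C_z\mathcal S+\mathcal D_{zu}\mathcal Y&0&-\mathcal I
\end{bmatrix}<0. \tag{15}
$$
For (M1), require $\Delta\tilde Q\Delta^*\le\tilde R$ for all $\Delta\in\mathbb U$. For (M2), require $(\tilde Q,\tilde R)\in\mathbb M$. In both cases the problem is convex.

**Theorem 9.** If (15) is feasible, then $u=YS^{-1}x$ achieves robust performance $(r,\gamma)$. Conversely, if some gain $u=K(t)x$, with $K$ bounded and $T$-periodic, achieves robust performance $(64nr,\gamma)$, then (15) is feasible.

*Proof.* In (3) we may assume that $Q$ and $R$ are uniformly positive, by adding a small multiple of $(c_0I,I)$. Substitute $S=P^{-1}$, $Y=KS$, $\tilde Q=Q^{-1}$ and $\tilde R=R^{-1}$. The conditions $\Delta^*R\Delta\le Q$ and $\Delta\tilde Q\Delta^*\le\tilde R$ both mean $\|R^{1/2}\Delta Q^{-1/2}\|\le1$. A congruence by $S$ and Schur complements show that (15) is equivalent to (3) for the closed loop. The two assertions follow from Section II-B and Theorem 8. ∎

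## VI. Illustrative Examples

The examples below have $B_w=0$ and $C_z=0$. They rule out quadratic stability, and hence (3) for either choice of scalings.

**Theorem 10.** There is an absolute constant $c$ such that (a) and (b) hold for all sufficiently large $n$.

**(a)** For $\mathbb U=\{\delta I:\delta\in\mathbb C,\ |\delta|\le1\}$, with a suitable block size, some real $n$-state plant is robustly stable at radius $1$ but not quadratically stable at radius $c(\log n)/n$.

**(b)** For scalar $p,q$ and $\mathbb U$ the complex unit disc, some complex $n$-state plant is robustly stable at radius $1$ but not quadratically stable at radius $c/\sqrt n$.

**(c)** For scalar $p,q$, the real interval $\mathbb U=[-1,1]$ and every $r>0$, some real two-state plant is robustly stable at radius $1$ but not quadratically stable at radius $r$.

In each case the coefficients can be taken to be trigonometric polynomials.

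The rest of this section proves the theorem.

### A. Plants described by programs

We call the state coordinates *registers*, and describe one period by a finite list of instructions of three kinds:

- add a fixed multiple of one register to another;
- multiply a register by a fixed nonnegative number, where multiplying by zero *clears* it;
- run $\dot y_i=\delta(t)x_i$ for unit time on a set of disjoint source–target pairs $(x_i,y_i)$.

Replace each clearing by multiplication by a small $\eta_0>0$. Every instruction is then the time-one flow of an equation of the form (1), so the program defines a piecewise constant periodic plant. As $\eta_0\to0$, its period map converges to that of the program, uniformly over bounded uncertainties. By Gronwall's inequality, replacing the coefficients by Fejér means of high order also changes the period map uniformly little.

To disprove quadratic stability, let each register hold a row vector in $\mathbb C^2$. Close the loop by a periodic real-linear rule such that, at each instant, $\mathbf p=\mathbf qV$ with $V/r$ unitary. In an orthonormal eigenbasis of $V$, each column of the state has a velocity allowed by (1) at radius $r$. Quadratic stability would therefore make $\operatorname{tr}\mathbf x^*P\mathbf x$ decay exponentially.

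A *routine* is a program that adds a multiple of its source to its target and leaves the source unchanged. It clears its own work registers before using them. The multiplier is called its *gain*. Suppose a routine has the following two properties.

- **(R1)** Its gain has modulus at most one whenever $|\delta(t)|\le1$.
- **(R2)** Under some rule as above, it maps each row vector $\mathbf x$ to a vector of length $\rho|\mathbf x|$, with a fixed $\rho>2$.

Let one period replace the source by half the output of the routine and clear all other registers. By (R1), the period map has norm at most $1/2$ for every $|\delta(t)|\le1$. By (R2), the period map on row vectors has spectral radius greater than one. Strict contraction and instability both survive the approximations above. The resulting plant is robustly stable at radius $1$ and not quadratically stable at radius $r$. Unused registers can be added freely.

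### B. One repeated complex parameter

This example uses the large norm of the triangular part of the Hilbert kernel [23]. For $\ell\ge2$, put
$$
\lambda_i=2^{-i},\qquad h(k)=\sum_{i=1}^\ell\lambda_i(1-\lambda_i)^{k-1},
$$
$$
\Psi(a,b)=\frac1{12N}\sum_{1\le s<t\le N}h(t-s)(a_sb_t-b_sa_t).
$$

*Scalar arguments.* With $\chi=|\sin(\theta/2)|>0$,
$$
\Big|\sum_{k\ge1}h(k)\sin k\theta\Big|=\sum_i\frac{\lambda_i|\sin\theta|}{\lambda_i^2+4(1-\lambda_i)\chi^2}\le\sum_i\min\Big(\frac{2\chi}{\lambda_i},\frac{\lambda_i}\chi\Big)\le4\sqrt2<6 .
$$
The antisymmetric Toeplitz matrix with entries $h(t-s)$ above the diagonal therefore has norm at most $12$. Hence $|\Psi(a,b)|\le1$ for scalars $|a_t|,|b_t|\le1$.

*Matrix arguments.* Let $E_1,E_2,E_3$ be unitary $2\times2$ matrices with $E_1E_2=-E_2E_1=E_3$, and cyclically. If $a_t\equiv\rho E_1$ and $b_t\equiv\rho E_2$, then $\Psi=\kappa\rho^2E_3$. Since $\sum_kh(k)=\ell$, we have $\kappa\uparrow\ell/6$ as $N\to\infty$. Fix $N$ with $\ell/7\le\kappa\le\ell/6$.

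*The routine.* We define recursively routines that apply one common gain to several pairs. Depth zero is a single uncertain instruction. A routine of depth $d+1$ has gain $\Psi(a,b)$, where each $a_t$ and $b_t$ is the gain of a separate call of depth $d$.

For each pair $(x,y)$, keep $2\ell$ first-order filter registers. At step $t$, use them to form two temporary values,
$$
\alpha=\frac1{12N}\sum_{s<t}h(t-s)\,xa_s,\qquad \beta=-\frac1{12N}\sum_{s<t}h(t-s)\,xb_s .
$$
Let $\xi$ and $\xi'$ be two further cleared registers. One inner call applies $a_t$ to all the pairs $(x,\xi)$ and $(\beta,y)$. A second applies $b_t$ to all the pairs $(x,\xi')$ and $(\alpha,y)$. Then update the filters from $\xi$ and $\xi'$.

Each level uses $2\ell+4$ registers per pair and doubles the number of pairs. Depth $d$ on one pair therefore needs at most $(2\ell+4)2^d$ registers.

Property (R1) follows by induction. Now assign suitable matrices $V=rE_i$ to the uncertain instructions. By induction, the gain at depth $d$ can be made equal to any of the three matrices $\rho_dE_i$, where $\kappa\rho_d=(\kappa r)^{2^d}$. Choose
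$$
r=2/\kappa\le14/\ell,\qquad \log_2\ell\le2^d<2\log_2\ell .
$$
Then $\rho_d\ge\ell/\kappa\ge6$, so (R2) holds with at most $(4\ell+8)\log_2\ell$ registers. Taking $\ell$ of order $n/\log n$ proves (a).

### C. One nonrepeated complex block

This construction is modeled on the Cauchy transform, for which scalar potentials can be removed by a change of gauge while matrix potentials cannot.

On $\mathbb C^N$, let $\langle f\rangle$ be the mean of $f$, and let $\|f\|_2=\langle|f|^2\rangle^{1/2}$. Products are pointwise. Put $\zeta_t=\exp(\mathsf jtN^{-1/4})$ and $\lambda=N^{-1/2}$. Let $\mathsf S$ be the unit delay, and define
$$
(\mathsf Ef)_t=\lambda\sum_{s<t}(1-\lambda)^{t-1-s}f_s,\qquad L=-\zeta\mathsf S+2\zeta\mathsf E+\zeta^2\mathsf E\bar\zeta .
$$
The matrix $L$ is strictly causal, has norm at most $4$, and is realized with three registers.

For fixed $k$, summing geometric series gives the following limits in $\|\cdot\|_2$ as $N\to\infty$. Both $\mathsf S\zeta^k$ and $\mathsf S'\zeta^k$ equal $\zeta^k+o(1)$. Both $\mathsf E\zeta^k$ and $\mathsf E'\zeta^k$ equal $1+o(1)$ if $k=0$, and $o(1)$ otherwise. Consequently
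$$
L1=\zeta+o(1),\qquad L\zeta=o(1),\qquad L'\zeta^k=-\zeta^{k+1}+o(1)\quad(k\ge0). \tag{16}
$$

Depth zero is again one uncertain instruction. A routine of depth $d+1$ with source $x$ makes two passes, with $\sigma=1/16$ and $\sigma=-1/16$. In each pass, for $t=1,\dots,N$, it forms
$$
q_t=x+\sigma(Lp)_t
$$
and obtains $p_t$ from $q_t$ by a separate call of depth $d$. Each pass adds $(1-\eta)\langle p\rangle/2$ to the target. Each level uses five registers.

*Scalar gain.* Take $x=1$ and $p_t=\delta_tq_t$ with $|\delta_t|\le1$. Set
$$
\mu=\langle\delta\rangle,\qquad e=\delta-\mu,\qquad \varphi=1+\sigma\mu\zeta,\qquad \psi=1/\varphi .
$$
By (16) and the geometric series for $\psi$, uniformly in $\delta$,
$$
\varphi-\sigma\mu L\varphi=1+o(1),\qquad \psi-\sigma\mu L'\psi=1+o(1),\qquad \langle\psi\rangle=1+o(1).
$$
The first identity gives $q-\varphi=\sigma L(\delta(q-\varphi)+e\varphi)+o(1)$, and so
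$$
\|q-\varphi\|_2\le\tfrac{17}{48}\|e\|_2+o(1).
$$
The other two identities and $\langle\psi e\varphi\rangle=0$ give
$$
\langle p\rangle=\langle\psi(p-\sigma\mu Lp)\rangle+o(1)=\mu+\langle\psi e(q-\varphi)\rangle+o(1).
$$
We have $|\psi|\le16/15$ and $\|e\|_2^2\le2(1-|\mu|)$. Therefore
$$
|\langle p\rangle|\le|\mu|+\tfrac{34}{45}(1-|\mu|)+o(1)\le1+o(1).
$$
For any fixed $\eta\in(0,1)$ and large $N$, (R1) follows at every depth.

*Vector gain.* Write $(q_1,q_2)^\perp=(-\bar q_2,\bar q_1)$. At depth zero use the rule $\mathbf p=r\mathbf q^\perp$, which is allowed because $|\mathbf p|=r|\mathbf q|$.

Suppose depth $d$ acts as $\mathbf q\mapsto\rho_d\mathbf q^\perp$, with $|\rho_d|\le2$. Writing $\mathbf q_t=\alpha_t\mathbf x+\beta_t\mathbf x^\perp$, we obtain
$$
\alpha=1-\sigma\rho_dL\bar\beta,\qquad \beta=\sigma\rho_dL\bar\alpha .
$$
Changing the sign of $\sigma$ preserves $\alpha$ and reverses $\beta$. Depth $d+1$ therefore acts in the same way, with $\rho_{d+1}=(1-\eta)\rho_d\overline{\langle\alpha\rangle}$.

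Put $\kappa=|\rho_d|^2/256$, so that $\|\kappa\bar LL\|\le1/4$. Then $\alpha=1-\kappa L(I+\kappa\bar LL)^{-1}\bar L1$, and (16) gives
$$
\operatorname{Re}\langle\alpha\rangle=1+\kappa\operatorname{Re}\big\langle\zeta\,(I+\kappa\bar LL)^{-1}\bar\zeta\big\rangle+o(1)\ge1+\tfrac23\kappa-o(1).
$$
Fix $r\in(0,1]$. Choose $\eta$ small and then $N$ large. Whenever $r\le|\rho_d|\le2$, we get
$$
|\rho_{d+1}|\ge|\rho_d|\Big(1+\frac{|\rho_d|^2}{512}\Big),\qquad\text{hence}\qquad |\rho_{d+1}|^{-2}\le|\rho_d|^{-2}-\frac1{512}.
$$
Thus $|\rho_d|>2$ for some $d\le512r^{-2}$. Property (R2) holds with at most $2+2560r^{-2}$ registers, which proves (b).

### D. Real uncertainty

This example is a continuous analogue of one clause of the tribes function [24]. One period consists of five steps:

1. Clear $x_2$.
2. Add $x_1$ to $x_2$.
3. Run $\dot x_2=m(\delta(t)-1)x_2$ for unit time.
4. Subtract $x_2$ from $x_1$.
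5. Clear $x_2$.

If $\mu$ is the mean of $\delta$ during step 3, the period map is $\operatorname{diag}(1-e^{m(\mu-1)},0)$. For real $|\delta|\le1$, its norm is at most $1-e^{-2m}$. For $\delta=\mathsf j\pi/m$, it has the eigenvalue $1+e^{-m}$. Strict contraction and instability again survive the approximations of Section VI-A.

Suppose $P$ proves quadratic stability for real $|\delta|\le r$, with margin $\alpha$. Taking real parts, we may assume that $P$ is real. Define
$$
E=-(\dot P+A'P+PA)-\tfrac\alpha2I>0,\qquad u=E^{-1/2}PB_p,\qquad v=E^{-1/2}C_q' .
$$
The inequalities at $\delta=\pm r$ give $r|u||v|\le r\|uv'+vu'\|\le1$. Hence $\|\delta uv'+\bar\delta vu'\|\le1$ for every complex $|\delta|\le r/2$, and $P$ proves stability for all these $\delta$. This is impossible when $m\ge2\pi/r$. Part (c) follows, and Theorem 10 is proved. ∎

## VII. Conclusion

For periodic plants without feedthrough and memoryless time-varying uncertainty in a compact convex circled set, infeasibility of the harmonic $H_\infty$ TBLMI reveals an actual lack of robustness. The plant fails the same performance specification at a radius $64n$ times larger. At that radius, no periodic static state feedback meets a specification that the synthesis TBLMI rejects. These statements concern the infinite-dimensional TBLMI and are separate from the accuracy of its truncations.

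The worst-case factor lies between a constant times $n/\log n$ and $64n$. For a single nonrepeated complex block, we have only placed it between the orders $\sqrt n$ and $n$. For real uncertainty it is unbounded with two states, so a converse theorem in that setting requires certificates other than periodic quadratic Lyapunov functions.
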